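# The risk of adaptively scaled soft-thresholding after model selection, for every signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive scaling expands the coefficients retained by LARS-based soft-thresholding in orthogonal regression. For a fixed signal with a known number $k^*$ of non-zero coefficients, Hagiwara found that it lowers the risk by $2\sigma^2k^*\log n/n$ to first order. We determine the risk when the signal is arbitrary and the model size is chosen from the data. Uniformly over all signals, the risk at the minimizer of the unbiased risk estimate is asymptotically equivalent to the minimum of the risk curve plus $2\sigma^2\log n/n$. Multiplying the penalty by $1+\gamma_n$, where $0\le\gamma_n\to0$, reduces the additional term to $o(\sigma^2/n)$ if and only if $\gamma_n\sqrt{\log n}\to\infty$. For every sequence of signals that soft-thresholding estimates consistently, we give the selected risk and the gain from scaling in closed form, also when the noise variance is estimated. For such signals, adaptive scaling with the unbiased criterion is never worse than soft-thresholding to first order. For strong sparse signals the gain is $(2+o(1))\sigma^2k^*\log(n/k^*)/n$ whenever $1\le k^*=o(n)$.

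## 1. Introduction

Soft-thresholding [3, 4] removes the small coefficients of an orthogonal expansion and moves the others toward zero by the threshold level. A level high enough to remove the noise therefore biases every retained coefficient. Hagiwara [7] addressed this by multiplying each retained coefficient by a data-dependent factor. The starting point is LARS-based soft-thresholding (LST) [5], in which the level is an order statistic and the tuning parameter is the number $k$ of retained components. The scaled version, LST-AS, is the non-negative garrote [1, 6] at the same level.

Theorem 1 of [7] gives an unbiased estimate of the risk of LST-AS at each fixed $k$. Theorem 3 of [7] states that the risk of LST exceeds that of LST-AS by at least $2\sigma^2k^*\log n/n$ at $k=k^*$, for large $n$. (A factor $1+o(1)$ is needed there; see Section 4.1.) This comparison assumes finitely many true components of fixed size, and both estimators are given their number. In use, $k$ is chosen by minimizing the risk estimate, which is no longer unbiased at its minimizer. In [7], the advantage of the selected model is supported by an informal argument and by simulations.

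Earlier results on data-driven thresholds do not determine this risk. The oracle inequalities of Donoho and Johnstone [4] and Cai and Zhou [2] have remainders of order $n^{-1/2}$ and $n^{-1/4}$, up to logarithms, which are much larger than the gain in question. Their procedures also switch to a fixed threshold for very sparse data. Tibshirani and Rosset [13] study the bias of a minimized risk estimate and show that it is non-negative for soft-thresholding.

The closest result is that of Jiang and Zhang [9]. They show that soft-thresholding at a level based on the false discovery rate is asymptotically as good as at the best fixed level, provided the best risk, in units of $\sigma^2/n$, lies between $n^{-o(1)}$ and $o(n)$. Their extension to other threshold functions requires a slope below 2, which excludes the garrote. It also keeps soft-thresholding as the benchmark, so it does not measure a gain from scaling.

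In this paper we obtain an asymptotic equality for the risk of the selected model, with no assumption on the signal. It identifies the exact price of selection and shows how to remove it. We then extend the comparison in [7] to a selected $k$, a growing number of components, arbitrary amplitudes, approximate sparsity and unknown variance.

Several ideas used below have precedents. Loubes and Massart [11] examined $C_p$ for orthogonal LARS through order statistics. Exponential spacings along the null lasso path are central in Lockhart et al. [10]. Woodroofe [16] described overfitting by $C_p$ in nested models by the minimum of a random walk, and enlarging the penalty is a classical response to overfitting. For soft-thresholding, approximations of the kind in our Lemmas 1 and 2(a) appear in [3, 9].

Section 2 gives the setting and the estimators. Section 3 defines the criterion and states the theorems. Section 4 contains two examples and Section 5 concludes. The lemmas and the proofs of the theorems are in the appendices.

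## 2. Non-parametric orthogonal regression

### 2.1. Setting

We observe $\boldsymbol y=\mathbf G\boldsymbol\beta+\boldsymbol\varepsilon$, where $\mathbf G$ is an $n\times n$ matrix with $\mathbf G'\mathbf G=n\mathbf I_n$ and $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2\mathbf I_n)$. The signal $\boldsymbol\beta\in\mathbb R^n$ is arbitrary and may change with $n$. The least squares estimator is
$$
\widehat{\boldsymbol c}=\mathbf G'\boldsymbol y/n\sim N(\boldsymbol\beta,\sigma^2\mathbf I_n/n).
$$
Ties and zeros among the $|\widehat c_j|$ have probability zero and are ignored. We define
$$
c_j=\frac{\sqrt n\,\beta_j}{\sigma},\qquad s=\sum_{j=1}^n\min(c_j^2,1),\qquad \lambda=\sqrt{2\log\frac{n}{\max(s,1)}} .
$$
The number $s$ is an effective number of true components. It is at most the number of non-zero coefficients, and $\sigma^2s/n$ is the ideal risk of [3].

### 2.2. LST and its scaled versions

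For $0\le k<n$, let $\widehat\theta_k$ be the $(k+1)$th largest of the $|\widehat c_j|$, and let $\widehat\theta_n=0$. Fix a real number $q\ge1$. We consider the estimators $\widehat{\boldsymbol b}_k$ given by
$$
\widehat b_{k,j}=\Bigl(1-\widehat\theta_k^{\,q}/|\widehat c_j|^q\Bigr)_+\widehat c_j,\qquad j=1,\dots,n.\tag{1}
$$
The case $q=1$ is LST. The case $q=2$ is LST-AS, since it multiplies LST by $1+\widehat\theta_k/|\widehat c_j|$. Larger $q$ gives the higher-order scalings of [8], which have the form of the adaptive lasso [17]. The risk curve is
$$
\mathcal R_q(k)=\mathbb E\|\widehat{\boldsymbol b}_k-\boldsymbol\beta\|^2,\qquad k=0,\dots,n.
$$

## 3. Adaptive scaling with model selection

### 3.1. Definition of the criterion

Let $\gamma=\gamma_n\ge0$ be a deterministic sequence tending to zero. Let $\widehat k$ be the smallest minimizer over $\{0,\dots,n\}$ of
$$
\frac1n\|\boldsymbol y-\mathbf G\widehat{\boldsymbol b}_k\|^2-\widehat\sigma^2+\frac{2(1+\gamma)\widehat\sigma^2}{n}\Biggl\{k+(q-1)\sum_{j:\,|\widehat c_j|>\widehat\theta_k}\frac{\widehat\theta_k^{\,q}}{|\widehat c_j|^q}\Biggr\}.\tag{2}
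$$
We allow two choices of $\widehat\sigma$. One is the true value $\sigma$. The other is the median absolute deviation (MAD) estimate computed from all the coefficients,
$$
\widehat\sigma_{\rm MAD}=\sqrt n\,\widehat\theta_{\lceil n/2\rceil-1}/\Phi^{-1}(3/4),
$$
where $\Phi$ is the standard normal distribution function.

For $\gamma=0$ and $\widehat\sigma=\sigma$, (2) is Stein's unbiased risk estimate [12]. It is then the $C_p$ criterion of [5] if $q=1$, and the criterion of [7] if $q=2$. We define
$$
\mathcal R_q^{\rm sel}=\mathbb E\|\widehat{\boldsymbol b}_{\widehat k}-\boldsymbol\beta\|^2,\qquad
\rho_n=\frac{2\log n}{(1+2q^{-1}\gamma_n\log n)^2}.
$$

### 3.2. Main results

**Theorem 1.** *If $\widehat\sigma=\sigma$, then*
$$
\lim_{n\to\infty}\ \sup_{\boldsymbol\beta\in\mathbb R^n}\left|\frac{\mathcal R_q^{\rm sel}}{\min_k\mathcal R_q(k)+\sigma^2\rho_n/n}-1\right|=0.\tag{3}
$$
*The same holds with $\min_k\mathcal R_q(k)$ replaced by the infimum of the risk of (1) over non-random threshold levels.*

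**Theorem 2.** *Let $\widehat\sigma=\sigma$ or $\widehat\sigma=\widehat\sigma_{\rm MAD}$. For every sequence of signals with $s=o(n)$,*
$$
\mathcal R_q^{\rm sel}=(1+o(1))\frac{\sigma^2}{n}\Biggl[\sum_{j:\,c_j\ne0}\min\Bigl\{c_j^2,\ 1+\frac{\lambda^{2q}}{|c_j|^{2q-2}}\Bigr\}+\rho_n\Biggr].\tag{4}
$$

**Theorem 3.** *Under the conditions of Theorem 2, with $\gamma=0$,*
$$
\mathcal R_1^{\rm sel}-\mathcal R_2^{\rm sel}=\frac{\sigma^2\lambda^2}{n}\sum_{j:\,|c_j|>\lambda}\Bigl(1-\frac{\lambda^2}{c_j^2}\Bigr)+o(\mathcal R_1^{\rm sel}).\tag{5}
$$
*In particular, $\mathcal R_2^{\rm sel}\le(1+o(1))\mathcal R_1^{\rm sel}$. If the signal has $k^*$ non-zero coefficients, $1\le k^*=o(n)$, and $\min_{c_j\ne0}c_j^2/\log(n/k^*)\to\infty$, then*
$$
\mathcal R_1^{\rm sel}-\mathcal R_2^{\rm sel}=(2+o(1))\,\sigma^2k^*\frac{\log(n/k^*)}{n}.\tag{6}
$$

Some remarks follow.

- For the unbiased criterion, the price of selection in (3) is $2\sigma^2\log n/n$. It depends neither on the signal nor on the order $q$ of the scaling.

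- We have $\rho_n\to0$ if and only if $\gamma_n\sqrt{\log n}\to\infty$. Among non-negative sequences $\gamma_n\to0$, this is therefore exactly the condition for
$$
\mathcal R_q^{\rm sel}=(1+o(1))\min_k\mathcal R_q(k)+o(\sigma^2/n)
$$
to hold for all signals when $\sigma$ is known. Necessity follows by taking $\boldsymbol\beta=\mathbf 0$. One admissible choice is $\gamma_n=(\log n)^{-1/4}$.

- Unlike the guarantee of [9], the last formula includes dense signals and compares each estimator with its own optimum. For LST-AS that optimum can be smaller than the soft-thresholding optimum by a factor $2\log n$. For soft-thresholding with optimal risk below order $\sigma^2/(n\log n)$, [9] gives a finer guarantee.

- The condition $s=o(n)$ holds if and only if LST with known variance is consistent, that is, $\mathcal R_1^{\rm sel}/\sigma^2\to0$. This follows from Theorems 1 and 2 and Lemma 2(a). Section 4.2 shows that the condition cannot be dropped from Theorem 3.

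## 4. Examples

### 4.1. Finitely many true components

In the setting of [7], there are $k^*\ge1$ non-zero coefficients and they do not depend on $n$. Then $s=k^*$ for large $n$, and $\lambda^2\sim2\log n$. Theorem 2 and Lemmas 2 and 8 give the following asymptotic equivalents of the risk, in units of $\sigma^2/n$.

| Choice of $k$ | LST | LST-AS |
|---|---|---|
| Minimizer of the risk curve | $2k^*\log n$ | $k^*$ |
| Criterion (2) with $\gamma=0$ | $2(k^*+1)\log n$ | $2\log n$ |
| Criterion (2) with $\gamma\sqrt{\log n}\to\infty$ | $2k^*\log n$ | $k^*$ |

The gain $2\sigma^2k^*\log n/n$ thus survives selection. However, the unbiased criterion misses the minimum risk of LST-AS by an unbounded factor. With the enlarged penalty, LST-AS asymptotically attains the risk $\sigma^2k^*/n$ of least squares on the true components, without knowing them or $\sigma$.

We also note why Theorem 3 of [7] must be read to first order. Put $z_j=\sqrt n\,\widehat c_j/\sigma$ and $\theta_k=\sqrt n\,\widehat\theta_k/\sigma$. Subtracting the two unbiased risk estimates gives
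$$
\frac n{\sigma^2}\{\mathcal R_1(k)-\mathcal R_2(k)\}=\mathbb E\sum_{|z_j|>\theta_k}\Bigl(\theta_k^2-\frac{\theta_k^4+2\theta_k^2}{z_j^2}\Bigr)\le k\,\mathbb E\theta_k^2 .
$$
Now $\theta_{k^*}^2\le\max_{c_j=0}z_j^2$, whose mean is $2\log n-\log\log n+O(1)$ by Lemma 1 of [7]. The gain at $k=k^*$ is therefore strictly below $2\sigma^2k^*\log n/n$ for large $n$.

### 4.2. A dense signal

Let $c_j=A$ for all $j$, where $A$ is a large constant, and let $z\sim N(A,1)$. We measure the level $t$ in units of $\sigma/\sqrt n$ and the risk in units of $\sigma^2$.

By Stein's formula, the risk of soft-thresholding is at most $1+t^2-2\mathbb P(|z|\le t)$. This is less than 1 for small $t>0$.

For $q=2$ the risk is
$$
1+\mathbb E\min(z^2,t^4/z^2)+2\kappa(t),\qquad \kappa(t)=t^2\int_t^\infty\frac{\omega(x)}{x^2}\,dx-\int_0^t\omega(x)\,dx,
$$
where $\omega$ is the density of $|z|$. Since $(\log\omega)'(x)=A\tanh(Ax)-x$, this density increases on $[0,A-1]$. For $0<t\le A/2$ it follows that
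$$
\kappa(t)\ge t^2\int_t^\infty\frac{\omega(x)-\omega(t)}{x^2}\,dx\ge t^2\int_{A-1}^\infty\frac{\omega(x)-\omega(A/2)}{x^2}\,dx>0,
$$
because $\omega(A/2)$ is exponentially small in $A^2$. For $t>A/2$ we have $\kappa(t)\ge-1$ and $\mathbb E\min(z^2,t^4/z^2)\ge2$. The risk for $q=2$ is thus at least 1 at every level.

By Theorem 1, with known variance, $\mathcal R_2^{\rm sel}/\mathcal R_1^{\rm sel}$ tends to a limit greater than 1.

## 5. Conclusions and future works

We determined the first-order risk of LST and its scaled versions after model selection, uniformly over all signals. With the unbiased criterion, adaptive scaling is asymptotically at least as good as LST whenever LST is consistent, and (5) gives the gain. That criterion costs $2\sigma^2\log n/n$, and a vanishing relative increase of its penalty removes this cost.

The results are asymptotic and do not identify the best $\gamma$ at a given sample size. The proofs use Gaussian noise and orthogonality, and it remains open whether a formula like (3) holds for correlated designs.

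## Appendix A. Lemmas

### Definitions

We work along an arbitrary sequence of signals and take $n$ large. When $\widehat\sigma=\widehat\sigma_{\rm MAD}$ we assume $s=o(n)$. Constants $C$ depend only on $q$. Terms written $o(\cdot)$ or $O(\cdot)$ have deterministic implied bounds, uniform over the indices and events in question. We write $\mathbb E[Y;\Omega]=\mathbb E[YI_\Omega]$, $\overline\Phi=1-\Phi$ and $\phi=\Phi'$.

Let $z_j$ and $\theta_k$ be as in Section 4.1. Then $z_j=c_j+\xi_j$ with independent standard normal $\xi_j$. Put $\widehat t=\theta_{\widehat k}$, $M=\max_j|\xi_j|$, and
$$
L=\log n,\qquad T=\sqrt{2L},\qquad \mu=\gamma+\frac q{2L},\qquad 1+\widehat\gamma=(1+\gamma)\frac{\widehat\sigma^2}{\sigma^2}.
$$
Then $\mathbb EM^4=O(L^2)$ and $\mu\to0$. Also $\rho:=\rho_n=q^2/(2L\mu^2)$, so
$$
L\rho\to\infty,\qquad \rho\le2L,\qquad \rho\mu\le q.\tag{A.1}
$$

For $t\ge0$ define
$$
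\delta_t(x)=x(1-t^q/|x|^q)_+,\qquad g_t(x)=x-\delta_t(x),\qquad \psi_t(x)=1+g_t(x)^2,
$$
$$
d_t(x)=\{1+(q-1)t^q/|x|^q\}I_{\{|x|>t\}},\qquad f_t(x)=\min\{x^2,\,1+t^{2q}/|x|^{2q-2}\},
$$
with $\delta_t(0)=d_t(0)=f_t(0)=0$. We use the following elementary facts.

- $\delta_t(x)$ is $q$-Lipschitz in $x$ and in $t$. Its derivative in $x$ is $d_t(x)$, and $I_{\{|x|>t\}}\le d_t(x)\le qI_{\{|x|>t\}}$.
- $|g_t(x)|=\min(|x|,t^q/|x|^{q-1})\le t$.
- $\psi_t$ and $f_t$ are non-decreasing in $t$. Replacing $t$ by $at$, with $a\ge1$, multiplies them by at most $a^{2q}$.

Moreover,
$$
|d_t(x)-1|\le q|g_t(x)/x|\le q\min\{1,\psi_t(x)/|x|\}.\tag{A.2}
$$

For $z=c+\xi$ with $\xi\sim N(0,1)$, let $r(t,c)=\mathbb E(\delta_t(z)-c)^2$ and $p(t,c)=\mathbb P(|z|>t)$. Put $e_j(t)=\delta_t(z_j)-c_j$, so that $|e_j(t)|\le|\xi_j|+t$. Define
$$
\Lambda(t)=\sum_je_j(t)^2,\quad \Xi(t)=\sum_j\xi_je_j(t),\quad N(t)=\sum_jI_{\{|z_j|>t\}},\quad D(t)=\sum_jd_t(z_j),
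$$
$$
R(t)=\mathbb E\Lambda(t),\quad R^*=\inf_{t\ge0}R(t),\quad \overline N(t)=\mathbb EN(t),\quad \overline D(t)=\mathbb ED(t),\quad F(t)=\sum_jf_t(c_j).
$$
We have $s\le F(t)\le(1+t^2)s$, and Stein's lemma gives $\mathbb E\Xi(t)=\overline D(t)$.

Up to a positive factor and a term not depending on $k$, the criterion (2) equals $U(\theta_k)$, where
$$
U(t)=\sum_j\{g_t(z_j)^2+2(1+\widehat\gamma)d_t(z_j)-\xi_j^2\}=\Lambda(t)-2\Xi(t)+2(1+\widehat\gamma)D(t).\tag{A.3}
$$
Finally, $\mathcal R_q^{\rm sel}=\sigma^2\mathbb E\Lambda(\widehat t)/n$ and $\mathcal R_q(k)=\sigma^2\mathbb E\Lambda(\theta_k)/n$.

### Non-random levels

**Lemma 1.**

*(a) For all $t$ and $c$,*
$$
0\le p(t,c)-p(t,0)\le\min(c^2,1),\qquad p(t,c)\le C(1+t^2)r(t,c),\qquad p(t+1,c)\le Cr(t,c).
$$

*(b) As $t\to\infty$, $r(t,0)=O(t^{-3}e^{-t^2/2})$ and, uniformly in $c$,*
$$
r(t,c)=(1+O(1/t))\{r(t,0)+f_t(c)\}.
$$
*For $|c|>t/2$, both $r(t,c)$ and $\mathbb E\psi_t(z)$ equal $(1+O(1/t))f_t(c)$.*

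*(c) For all $t$ and $c$, $\min(c^2,1)\le Cr(t,c)$.*

*Proof.* By symmetry let $c\ge0$.

(a) The first claim follows from $\partial p/\partial c=\phi(t-c)-\phi(t+c)\in[0,c]$.

Put $u=t-c$ and $v(u)=\operatorname{Var}\{(\xi-u)_+\}$. The increments of $\delta_t$ dominate those of $x\mapsto(x-t)_+$. A variance is half the mean squared difference of two independent copies, so
$$
r(t,c)\ge\operatorname{Var}\delta_t(z)\ge v(u).
$$
The function $v$ is positive and continuous. It tends to 1 as $u\to-\infty$, and $v(u)\sim2\overline\Phi(u)/u^2$ as $u\to\infty$. Hence $\overline\Phi(u)\le C(1+u_+^2)v(u)$ and $\overline\Phi(u+1)\le Cv(u)$. The other two claims follow from $p(t,c)\le2\overline\Phi(t-c)$.

(b) We have $r(t,0)\le q^2\mathbb E(|\xi|-t)_+^2\le4q^2\phi(t)/t^3$.

If $c\le t/2$, then $f_t(c)=c^2$ and $|\delta_t(z)-\delta_t(\xi)|\le qcI_{\{|\xi|>t/2\}}$. Since $\mathbb E(\delta_t(\xi)-c)^2=r(t,0)+c^2$, Minkowski's inequality gives
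$$
\bigl|\sqrt{r(t,c)}-\sqrt{r(t,0)+c^2}\bigr|\le qc\,e^{-t^2/16}.
$$

If $c>t/2$, we use Stein's formula $r(t,c)=\mathbb E\{\psi_t(z)+2(d_t(z)-1)\}$. On $\{|\xi|\le c/2\}$, the formula for $|g_t|$ and (A.2) give
$$
\psi_t(z)=(1+O(|\xi|/c))\psi_t(c),\qquad |d_t(z)-1|\le2q\psi_t(z)/c.
$$
The complement has probability at most $e^{-t^2/32}$, and there $\psi_t(z)\le1+t^2$ and $|d_t(z)-1|\le q$. Since $\psi_t\ge1$, both $r(t,c)$ and $\mathbb E\psi_t(z)$ equal $(1+O(1/t))\psi_t(c)$. Finally, $1\le f_t(c)\le\psi_t(c)\le(1+c^{-2})f_t(c)$ and $r(t,0)=O(1/t)$.

(c) For large $t$, use (b). For bounded $t$, (a) gives $r(t,c)\ge p(t,0)/\{C(1+t^2)\}$. ∎

**Lemma 2.**

*(a) We have $s\le CR^*$. If $s=o(n)$, then $R^*=(1+o(1))F(\lambda)+O(L^{-3/2})$.*

*(b) For any $a_n\to\infty$, there is a non-random $t_1\le T+1$ such that*
$$
R(t_1)\le(1+o(1))R^*+o(1),\qquad \overline N(t_1)\le Ca_n(R^*+1).
$$

*Proof.* (a) The first claim is Lemma 1(c). Suppose $s=o(n)$, so that $\lambda\to\infty$, and put $s_1=\max(s,1)$. Lemma 1(b) gives
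$$
R(\lambda)=(1+o(1))F(\lambda)+O(s_1\lambda^{-3}).
$$
The last term is $o(F(\lambda))$ if $s\ge1$, and $O(L^{-3/2})$ otherwise.

For the lower bound fix $\epsilon\in(0,1)$. If $t\ge(1-\epsilon)\lambda$, Lemma 1(b) gives $R(t)\ge(1-o(1))(1-\epsilon)^{2q}F(\lambda)$. If $t<(1-\epsilon)\lambda$, Lemma 1(a) gives
$$
R(t)\ge\frac{n\,p((1-\epsilon)\lambda,0)}{C\lambda^2}\ge\frac{s_1e^{\epsilon\lambda^2/2}}{C\lambda^3}\ge F(\lambda)
$$
for large $n$. Since $\epsilon$ is arbitrary, (a) follows.

(b) Let $t_0$ minimize $R$ on $[0,T]$. By Lemma 1(b), $R(T)\le(1+o(1))R(t)+o(1)$ uniformly in $t\ge T$. Hence $R(t_0)\le(1+o(1))R^*+o(1)$.

Take $t_1=t_0$ if $t_0^2\le a_n$, and $t_1=t_0+1$ otherwise. In the second case $R(t_1)\le(1+O(1/t_0))R(t_0)$, by Lemma 1(b) and because $r(t,0)$ decreases in $t$. In both cases Lemma 1(a) bounds $\overline N(t_1)$. ∎

### A first approximation of the selected risk

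**Lemma 3.** *The level $\widehat t$ minimizes $U$ on $[0,\infty)$, and $\widehat t^{\,2}\le2q(1+\widehat\gamma)(1+L)$.*

*Proof.* The $j$th summand in (A.3) is non-decreasing for $t<|z_j|$ and constant for $t\ge|z_j|$. So $U$ attains its minimum at one of the $\theta_k$.

Let $k=\widehat k<n$, the case $\widehat k=n$ being trivial. Put $b=2q(1+\widehat\gamma)$ and $x_i=\theta_{k+i-1}^2$. Lowering the level does not increase the summands of the $k$ retained components. Hence, for $1\le l\le n-k$,
$$
0\le U(\theta_{k+l})-U(\theta_k)\le\sum_{i=1}^l(b+x_{l+1}-x_i)=\sum_{i=1}^l\{b-i(x_i-x_{i+1})\}.
$$
Summation by parts with the decreasing weights $1/i$ gives $\sum_{i\le n-k}\{b/i-(x_i-x_{i+1})\}\ge0$. As $x_{n-k+1}=0$, we obtain $x_1\le b(1+L)$. ∎

Put $\overline t=\sqrt{4q(1+L)}$. Let $\overline\gamma=\gamma+n^{-1/3}$ if $\widehat\sigma=\sigma$, and $\overline\gamma=\gamma+n^{-1/3}+Cs/n$ otherwise. In both cases $\overline\gamma\to0$.

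**Lemma 4.** *There is an event $\Omega_1$ with $\mathbb P(\Omega_1^c)=O(n^{-4})$ on which $M^2\le20L$, $\gamma-n^{-1/3}\le\widehat\gamma\le\overline\gamma$, and*
$$
|Y(t)-\mathbb EY(t)|\le\Delta(t):=L^{-1/2}R(t)+CL^{5/2}\tag{A.4}
$$
*for all $t\in[0,\overline t]$ and $Y\in\{\Lambda,\Xi,N,D\}$. In particular, on $\Omega_1$ and for these $t$,*
$$
N(t)\le CLR(t)+CL^{5/2}.\tag{A.5}
$$

*Proof.* We have $\mathbb P(M^2>20L)\le n^{-9}$. Write $D=qN-(q-1)N_1$, where $N_1(t)=\sum_j\delta_t(z_j)/z_j$. It suffices to treat $\Lambda,\Xi,N,N_1$.

Fix $t\le\overline t$ and multiply the $j$th summand of each of these sums by $I_{\{\xi_j^2\le20L\}}$. This changes its mean by $O(Ln^{-5})$. The truncated summand is bounded by $CL$ and has second moment at most $CLr(t,c_j)$. For $N$ and $N_1$, the latter bound is Lemma 1(a). By Bernstein's inequality, outside an event of probability $O(n^{-7})$, the truncated sums deviate from their means by at most
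$$
C\bigl(L\sqrt{R(t)}+L^2\bigr).
$$

Apply this on a grid of $[0,\overline t]$ with mesh at most $n^{-2}$ and at most $n^3$ points. On $\{M^2\le20L\}$, the functions $\Lambda$ and $\Xi$ vary by $o(1)$ between adjacent grid points, and so do their means.

The functions $N$ and $N_1$ are monotone, and their means vary by $O(1)$ between adjacent points. For $N_1$ this follows from $\mathbb E\min\{1,qn^{-2}/|z_j|\}=O(1/n)$. The deviation bound therefore extends to every $t\le\overline t$. Since $CL\sqrt R\le L^{-1/2}R+C^2L^{5/2}$, we obtain (A.4). Lemma 1(a) then gives (A.5).

It remains to treat the MAD estimate. By Lemma 1(a), $np(t,0)\le\overline N(t)\le np(t,0)+s$. Near $t_*=\Phi^{-1}(3/4)$ we have $-\partial p(t,0)/\partial t>1/2$. Hence
$$
\overline N(t_*-n^{-2/5})\ge\frac{n+n^{3/5}}2,\qquad \overline N(t_*+n^{-2/5}+2s/n)\le\frac{n-n^{3/5}}2 .
$$
By Hoeffding's inequality, $\theta_{\lceil n/2\rceil-1}$ lies between these two levels with probability $1-O(n^{-4})$. This gives the bounds on $\widehat\gamma$. ∎

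**Lemma 5.** *On $\Omega_1$, we have $\widehat t\le\overline t$, and both $R(\widehat t)$ and $\Lambda(\widehat t)$ equal $(1+o(1))R^*+O(L^{5/2})$. Moreover, $\mathbb E[\Lambda(\widehat t);\Omega_1^c]=O(L^2/n)$.*

*Proof.* Work first on $\Omega_1$. Lemma 3 gives $\widehat t\le\overline t$. For $t\le\overline t$, (A.3) and (A.4) give
$$
U(t)=R(t)+2\widehat\gamma\,\overline D(t)+O(\Delta(t)).
$$
Since $\widehat\gamma\ge-n^{-1/3}$ and $\overline D(t)\le q\overline N(t)\le CLR(t)$,
$$
U(t)\ge(1-o(1))R(t)-CL^{5/2},\qquad 0\le t\le\overline t.\tag{A.6}
$$
Taking $t_1$ from Lemma 2(b) with $a_n=\overline\gamma^{-1/2}$, we also have
$$
U(t_1)\le(1+o(1))R^*+CL^{5/2}.\tag{A.7}
$$
The claim on $R(\widehat t)$ follows from $U(\widehat t)\le U(t_1)$ and $R(\widehat t)\ge R^*$. The claim on $\Lambda(\widehat t)$ then follows from (A.4).

At most $s$ of the $|c_j|$ exceed 1, so $1+\widehat\gamma\le C(1+M^2)$ everywhere, for either choice of $\widehat\sigma$. By Lemma 3,
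$$
\Lambda(\widehat t)\le n(M+\widehat t)^2\le CnL(1+M^2).
$$
The Cauchy–Schwarz inequality gives the last claim. ∎

### Signals with small optimal risk

Lemma 5 determines the selected risk when $R^*>L^3$. In Lemmas 6 and 7 we assume $R^*\le L^3$. Define
$$
B=\{j:|c_j|>T/2\},\qquad S=\{j:|c_j|\le T/2\},\qquad T_\pm=\sqrt{2L\pm20\log L},\qquad m_1=\lceil L^5\rceil,
$$
$$
\Psi(t)=\sum_{j\in B}\psi_t(z_j),\qquad Z(t)=\sum_{j\in S}\delta_t(z_j)^2,\qquad F_B=\sum_{j\in B}f_T(c_j),\qquad F_S=\sum_{j\in S}c_j^2 .
$$
By Lemma 2(a), $s=O(L^3)$, so $\lambda/T\to1$ and
$$
R^*=(1+o(1))F(T)+O(L^{-3/2}),\qquad F(T)=F_B+F_S\le2L^3.\tag{A.8}
$$
Also $|B|\le F_B$, and $\mathbb E\Psi(T)=(1+o(1))F_B$ by Lemma 1(b).

**Lemma 6.** *On an extension of the probability space there are independent copies $\zeta_j$, $j\in S$, of $|N(0,1)|$, with order statistics $X_1>X_2>\cdots$, and an event $\Omega\subset\Omega_1$ with $\mathbb P(\Omega^c)=O(L^{-9})$, on which*

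1. *$\max(|z_j|,T_-)=\max(\zeta_j,T_-)$ for all $j\in S$;*
2. *$T_-<X_{m_1+1}<X_1\le T_+$;*
3. *$|z_j|\ge T/4$ for all $j\in B$.*

*If a random level $\widetilde t$ satisfies*
$$
\widetilde t\ge T_-,\qquad|\Psi(\widetilde t)-\Psi(T)|\le C\Psi(T)/T\qquad\text{on }\Omega,\tag{A.9}
$$
*then*
$$
\mathbb E[\Lambda(\widetilde t);\Omega]=(1+o(1))\{R^*+\mathbb E[Z(\widetilde t);\Omega]\}+O(L^{-3/2}).\tag{A.10}
$$
*The inequalities in (A.9) hold whenever $T_-\le\widetilde t\le T_+$.*

*Proof.* For $j\in S$, the total variation distance between the laws of $\max(|z_j|,T_-)$ and $\max(|\xi_j|,T_-)$ is at most
$$
\int_{T_-}^\infty|\phi(x-c_j)+\phi(x+c_j)-2\phi(x)|\,dx\le c_j^2\int_{T_-}^\infty\phi''(x-T/2)\,dx\le c_j^2n^{-1/5}.
$$
Here we used that $\phi''$ is positive and decreasing on $[\sqrt3,\infty)$, and that $(T_--T/2)^2/2\sim L/4$. Independent maximal couplings give property 1 outside an event of probability at most $2L^3n^{-1/5}$.

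Next, $\mathbb P(X_1>T_+)\le ne^{-T_+^2/2}=L^{-10}$. The number of $\zeta_j$ above $T_-$ is binomial with mean at least $L^9$. By Chebyshev's inequality it exceeds $m_1$ with probability $1-O(L^{-9})$. Property 3 fails with probability at most $2L^3n^{-1/16}$. Intersecting these events with $\Omega_1$ gives $\Omega$.

To prove (A.10), consider first $B$. Since $g_t(z_j)$ has a fixed sign and $|g_t(z_j)|$ is monotone in $t$, on $\Omega$ we have
$$
\sum_{j\in B}\{e_j(\widetilde t)-e_j(T)\}^2\le|\Psi(\widetilde t)-\Psi(T)|\le C\Psi(T)/T.
$$
The right side has mean $o(F_B)$. By Lemma 1(b), $\mathbb E\sum_Be_j(T)^2=(1+o(1))F_B$. By the Cauchy–Schwarz inequality, the part of this expectation on $\Omega^c$ is $O(|B|L^{-7/2})$. Minkowski's inequality now gives
$$
\mathbb E\Bigl[\sum_{j\in B}e_j(\widetilde t)^2;\Omega\Bigr]=(1+o(1))F_B.
$$

The loss on $S$ is $F_S+Z(\widetilde t)-2\sum_Sc_j\delta_{\widetilde t}(z_j)$. For $j\in S$ we have $p(T_-,c_j)\le n^{-1/5}$. Hence the expectation on $\Omega$ of the absolute value of the cross term is at most
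$$
2\bigl(n^{-1/5}F_S\bigr)^{1/2}\,\mathbb E[Z(\widetilde t);\Omega]^{1/2}\le n^{-1/10}\{F_S+\mathbb E[Z(\widetilde t);\Omega]\}.
$$
Together with (A.8), this proves (A.10). The last statement follows from $(T_+/T_-)^{2q}=1+O(L^{-1}\log L)$. ∎

**Lemma 7.** *The level $\widehat t$ satisfies (A.9), and $\mathbb E[Z(\widehat t);\Omega]=\rho+o(R^*+\rho)$.*

*Proof.* Pathwise statements are made on $\Omega$, where $\widehat\gamma=\gamma+O(n^{-1/3})$.

*Step 1: separating the components in $B$.* Put
$$
w_t(x)=g_t(x)^2-x^2+2(1+\widehat\gamma)d_t(x).
$$
This is even in $x$ and vanishes for $|x|\le t$. Up to a term not depending on $t$, $U(t)$ equals $\sum_Sw_t(z_j)+U_B(t)$, where
$$
U_B(t)=\sum_{j\in B}\{\psi_t(z_j)+2(1+\widehat\gamma)(d_t(z_j)-1)\}=(1+O(1/T))\Psi(t).\tag{A.11}
$$
The last equality holds for all $t$, by (A.2) and property 3.

By Lemma 5 and (A.5), $N(\widehat t)=O(L^4)<m_1$. Hence $\widehat t>X_{m_1+1}>T_-$. If $\widehat t\le T_+$, then (A.9) holds. If $\widehat t>T_+$, the sum over $S$ vanishes at both $\widehat t$ and $T_+$, so $U_B(\widehat t)\le U_B(T_+)$. Then (A.11) gives $\Psi(T)\le\Psi(\widehat t)\le(1+C/T)\Psi(T)$, and (A.9) holds again.

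Define
$$
\widehat m=\#\{i:X_i>\widehat t\},\qquad V_m=\sum_{i\le m}w_{X_{m+1}}(X_i),\qquad V_0=0.
$$
We have $\widehat m<m_1$. Since $w_t(x)$ is non-decreasing in $t<x$, we also have $\sum_Sw_{\widehat t}(z_j)\ge V_{\widehat m}$. Comparing $U(\widehat t)$ with $U(X_{m+1})$, and using (A.9) and (A.11), gives
$$
V_{\widehat m}\le\min_{0\le m\le m_1}V_m+C\Psi(T)/T.\tag{A.12}
$$

*Step 2: expanding $V_m$.* Let $H(x)=-\log\{2\overline\Phi(x)\}$, so that $H'(x)=x+x^{-1}+O(x^{-3})$. For $T_-\le t<x\le T_+$, put $a=(x^2-t^2)/2$ and $y=H(x)-H(t)$. Then $a\le20\log L$ and
$$
y=a\{1+(2L)^{-1}+O(L^{-2}\log L)\}.
$$
Taylor expansion in $a/t^2$ gives
$$
g_t(x)^2-x^2=-2qa+2q(q-1)a^2/t^2+O(a^3/L^2),
$$
$$
d_t(x)=q-q(q-1)a/t^2+O(a^2/L^2).
$$
Therefore
$$
\frac{w_t(x)}{2q}=1+\gamma-y+\frac{(2-q)y+(q-1)y^2}{2L}+o(\mu).\tag{A.13}
$$
The remainder is $O(L^{-2}\log^3L+\gamma L^{-1}\log L+n^{-1/3})$, which is indeed $o(\mu)$. In the same range, $\delta_t(x)=(q+o(1))(x-t)$ and $y=(1+o(1))T(x-t)$. Hence
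$$
\delta_t(x)^2=(1+o(1))\frac{q^2y^2}{2L}.\tag{A.14}
$$

The $H(X_i)$ are the order statistics of a standard exponential sample. By Rényi's representation, the variables $E_i=i\{H(X_i)-H(X_{i+1})\}$ are independent standard exponentials. Put
$$
J_m=\sum_{i\le m}(1-E_i),\qquad Q_m=\sum_{i\le m}\{H(X_i)-H(X_{m+1})\}^2 .
$$
Then $\sum_{i\le m}\{H(X_i)-H(X_{m+1})\}=m-J_m$. By lack of memory, each $Q_m$ is distributed as a sum of $m$ independent squared standard exponentials. Define
$$
\Gamma=\max_{1\le m\le m_1}\left\{\frac{|J_m|+|Q_m-2m|}{m^{3/4}}+\frac{\mu|J_m|}{(1+\mu^2m)^{3/4}}\right\}.
$$

We claim that $\mathbb E\Gamma^8\le C$. The eighth moments of $J_m$ and $Q_m-2m$ are $O(m^4)$, so the first term contributes at most $C\sum_mm^{-2}$. By Doob's inequality, the second term contributes at most $C2^{4i}/2^{6i}$ on the block $2^i\le1+\mu^2m<2^{i+1}$. These bounds are summable over $i\ge0$.

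Summing (A.13) gives, uniformly in $m\le m_1$,
$$
\frac{V_m}{2q}=J_m+(1+o(1))\mu m+O(\Gamma m^{3/4}/L).\tag{A.15}
$$

*Step 3: bounding the selected index.* Put $\widehat u=\mu^2\widehat m$. Use (A.12) with $m=0$, insert (A.15), and multiply by $\mu$. Since $\mu^{-1/2}/L=O(L^{-1/2})$,
$$
\widehat u\le C\Gamma(1+\widehat u)^{3/4}+C\mu\Psi(T)/T.
$$
By Young's inequality,
$$
\widehat u\le C\{1+\Gamma^4+\mu\Psi(T)/T\}.\tag{A.16}
$$

If $\widehat m\ge1$, then $X_{\widehat m+1}\le\widehat t<X_{\widehat m}$. If $\widehat m=0$, then $Z(\widehat t)=0$. With $Q_{-1}=Q_0=0$, monotonicity of $Z$ and (A.14) give
$$
(1-o(1))\mu^2Q_{\widehat m-1}\le Z(\widehat t)/\rho\le(1+o(1))\mu^2Q_{\widehat m}.
$$
Both $\mu^2Q_{\widehat m-1}$ and $\mu^2Q_{\widehat m}$ equal $2\widehat u+O(\mu^2+\mu^{1/2}\Gamma\widehat u^{3/4})$. As $\Gamma\widehat u^{3/4}\le\widehat u+\Gamma^4$ and $\mu\to0$,
$$
\mathbb E[Z(\widehat t);\Omega]=\rho\bigl\{(2+o(1))\mathbb E[\widehat u;\Omega]+o(1)\bigr\}.\tag{A.17}
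$$

*Step 4: the constant.* By passing to subsequences, we may assume that $R^*/\rho\to\infty$ or that $R^*=O(\rho)$.

In the first case, (A.1), (A.16) and (A.17) give $\mathbb E[Z(\widehat t);\Omega]\le C\rho+CF_B/T=o(R^*)$. Since $\rho=o(R^*)$, the claim follows.

In the second case, (A.1) and (A.8) give $\mu\mathbb E\Psi(T)/T\to0$. Consider the processes
$$
u\longmapsto\frac{\mu}{2q}V_{\min(\lfloor u/\mu^2\rfloor,\,m_1)},\qquad u\ge0.
$$
We have $\mu^2m_1\to\infty$ and $\mathbb P(\Omega)\to1$. By (A.15) and Donsker's theorem, these processes converge in law, uniformly on compact intervals, to $W(u)+u$, where $W$ is standard Brownian motion. The limit is continuous and has an almost surely unique minimizer $\tau$.

By (A.12), $\widehat u$ minimizes the $n$th process up to an error tending to zero in probability. By (A.16), it is tight. The argmin theorem [14, Theorem 3.2.2] states that under these conditions $\widehat u$ converges in law to $\tau$. Moreover, (A.16) shows that $\widehat uI_\Omega$ is uniformly integrable, because $\Gamma^4$ has bounded second moment and the last term tends to zero in mean. Thus $\mathbb E[\widehat u;\Omega]\to\mathbb E\tau$.

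By Williams' decomposition [15], the path of $W(u)+u$ up to time $\tau$ is a Brownian motion with drift $-1$, stopped on reaching an independent exponential depth of mean $1/2$. Hence $\mathbb E\tau=1/2$, and (A.17) completes the proof. ∎

### The minimum of the risk curve

**Lemma 8.** *For every sequence of signals,*
$$
\min_k\mathbb E\Lambda(\theta_k)=(1+o(1))R^*+O(L^{-3/2}).
$$

*Proof.* The statement does not involve the criterion, so we take $\gamma=0$ and $\widehat\sigma=\sigma$.

We begin with the conditioning argument of [7]. For $1\le k<n$, let $\theta^{(j)}$ be the $k$th largest of $|z_i|$, $i\ne j$. For $k=n$, let $\theta^{(j)}=0$. Then $\theta^{(j)}\ge\theta_k$, and $\theta^{(j)}$ is independent of $z_j$. The levels $\theta^{(j)}$ and $\theta_k$ give the same values of $\delta_t(z_j)$ and $d_t(z_j)$. Conditioning on $\theta^{(j)}$ and applying Stein's lemma gives
$$
\mathbb E\Lambda(\theta_k)=\sum_j\mathbb E\,r(\theta^{(j)},c_j)=\mathbb EU(\theta_k).\tag{A.18}
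$$
For $k=0$ we have $\Lambda(\theta_0)=\sum_jc_j^2=\lim_{t\to\infty}R(t)\ge R^*$. By passing to subsequences, it suffices to consider two cases.

*Case $R^*>L^3$.* For $k\ge1$, (A.18) gives $\mathbb E\Lambda(\theta_k)\ge\mathbb EU(\widehat t)$. Using (A.6) on $\Omega_1$, and $U\ge-\sum_j\xi_j^2$ on its complement, we get the lower bound $(1-o(1))R^*$.

For the upper bound, take $t_1$ as in (A.7) and
$$
k=\min\{n,\lceil\overline N(t_1)+\Delta(t_1)\rceil\}.
$$
On $\Omega_1$ we have $0\le k-N(t_1)\le2\Delta(t_1)+1=o(R^*)$. Hence $\theta_k\le t_1$ and
$$
U(\theta_k)\le U(t_1)+2q\{k-N(t_1)\}\le(1+o(1))R^*.
$$
By (A.6) and (A.4), $\Lambda(\theta_k)\le(1+o(1))R^*$ on $\Omega_1$.

For $k<n$, $\theta_k$ always differs by at most $M$ from the $(k+1)$th largest $|c_j|$. Evaluating at a point of $\Omega_1$ shows that this non-random number is $O(\sqrt L)$. So $\theta_k\le M+C\sqrt L$ everywhere, and this is trivial for $k=n$. The Cauchy–Schwarz inequality gives $\mathbb E[\Lambda(\theta_k);\Omega_1^c]=O(L/n)$.

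*Case $R^*\le L^3$.* If $1\le k\le m_1$, then $\theta^{(j)}\ge\theta_k>T_-$ on $\Omega$. By (A.18) and Lemma 1(b),
$$
\mathbb E\Lambda(\theta_k)\ge(1-o(1))F(T_-)=(1-o(1))F(T).
$$
If $k>m_1$, then $\theta_k\le X_1\le\overline t$ and $N(\theta_k)=k>L^5$ on $\Omega$. By (A.5) and (A.4), $\Lambda(\theta_k)\ge L^4/C$ there. With (A.8), these two bounds give the lower bound.

For the upper bound take $k=|B|$. On $\Omega$ we have $T_-<X_{k+1}\le\theta_k\le X_1\le T_+$. So (A.10) applies, and
$$
Z(\theta_k)\le|B|q^2(T_+-T_-)^2=o(F_B).
$$
Everywhere, $\theta_k\le T/2+M$, and at most $2|B|$ components are retained or belong to $B$. Hence
$$
\Lambda(\theta_k)\le F_S+2|B|(2M+T/2)^2.
$$
The expectation of the right side on $\Omega^c$ is $o(F(T))$. Now (A.8) and (A.10) give the upper bound. ∎

## Appendix B. Proof of Theorems

*Proof of Theorem 1.* We first show that, under either assumption on $\widehat\sigma$ made in Appendix A,
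$$
\mathbb E\Lambda(\widehat t)=(1+o(1))(R^*+\rho).\tag{B.1}
$$
Along a subsequence on which $R^*>L^3$, this follows from Lemma 5, since $L^{5/2}$ and $\rho$ are $o(R^*)$.

Along a subsequence on which $R^*\le L^3$, Lemma 5 gives $\Lambda(\widehat t)\le2L^3$ on $\Omega_1$. Therefore
$$
\mathbb E[\Lambda(\widehat t);\Omega^c]\le2L^3\,\mathbb P(\Omega^c)+O(L^2/n)=O(L^{-6}).
$$
Lemmas 6 and 7 give
$$
\mathbb E[\Lambda(\widehat t);\Omega]=(1+o(1))(R^*+\rho)+O(L^{-3/2}).
$$
By (A.1), $L^{-3/2}=o(\rho)$, so (B.1) holds.

The infimum of the risk over non-random levels is $\sigma^2R^*/n$. By Lemma 8, we may replace $R^*$ in (B.1) by $\min_k\mathbb E\Lambda(\theta_k)$. When $\widehat\sigma=\sigma$, both versions hold along every sequence of signals, which is equivalent to uniform convergence. ∎

*Proof of Theorem 2.* Substituting Lemma 2(a) in (B.1) gives $\mathbb E\Lambda(\widehat t)=(1+o(1))\{F(\lambda)+\rho\}$. This is (4). ∎

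*Proof of Theorem 3.* For $\gamma=0$, we have $\rho=2L$ for both estimators. Write $f^{(q)}$ for $f_\lambda$ with exponent $q$, and note that $f^{(2)}\le f^{(1)}$. If $|c|\le\lambda$, then $f^{(1)}(c)=f^{(2)}(c)=c^2$. If $|c|>\lambda$, then
$$
0\le f^{(1)}(c)-\lambda^2\le1,\qquad0\le f^{(2)}(c)-\lambda^4/c^2\le1.
$$
In that case $f^{(1)}(c)-f^{(2)}(c)$ differs from $\lambda^2(1-\lambda^2/c^2)$ by at most $1\le f^{(1)}(c)/\lambda^2$. Since $\lambda\to\infty$, subtracting the two instances of (4) gives (5).

Under the last assumptions of the theorem, $s=k^*$ for large $n$, and the sum in (5) is $(1+o(1))k^*$. The function $x\log(n/x)$ increases on $[1,n/e]$, so $2L\le k^*\lambda^2$. By (4), $\mathcal R_1^{\rm sel}=O(\sigma^2k^*\lambda^2/n)$, and (6) follows. ∎
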